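# A lower bound with base $1+\sqrt2$ for single machine scheduling with temperature and color setups under the primal pathwidth SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the calendering problem of Leib, Heller and Kühn. Each of $N$ jobs has a temperature and one of $m$ colors, and the jobs are to be sequenced with minimal total temperature change under a bound on the number of color changes. Those authors solve the case $m=2$ in polynomial time and ask about more colors. For integer temperatures up to $W$, we give a randomized algorithm with running time $(1+\sqrt2)^m(NW)^{O(1)}$. Our main result is that no smaller base is possible, even for $W\le N$, unless the primal pathwidth SETH fails (for randomized algorithms, its randomized version). The construction also gives an unconditional bound. A deterministic algorithm that reads the jobs once, in order of temperature, and minimizes a weighted sum of the two objectives needs $(1+\sqrt2)^{m-o(m)}$ bits of memory for integer data up to $6^m$. This base is again optimal.

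## 1 Introduction

Sequencing jobs on one machine with sequence dependent setup times contains the traveling salesman problem, so efficient exact methods depend on the structure of the setups (cf. [1]). The classical tractable case is that of Gilmore and Gomory [2], where the state of the machine is a single number such as a temperature. In the calendering step of flooring production, the machine must in addition be cleaned whenever the color changes. The resulting bicriteria problem was first treated heuristically (cf. [3]). Leib, Heller and Kühn [4] then solved it for two colors by a shortest path computation. They showed that their structure theorem fails for three colors, and left the complexity open both for a fixed and for an arbitrary number $m$ of colors.

Here we ask how efficient any extension of their result to $m$ colors can be. The answer is governed by the constant
$$\rho:=1+\sqrt2 .$$

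The closest earlier work concerns Hamiltonian cycles in graphs of small width. Cygan, Kratsch and Nederlof [5] found bases of perfect matchings that give tight bounds for pathwidth. From these, Bojikian, Chekan and Kratsch [6] obtained the base $\rho$ for cutwidth, with a lower bound under the Strong Exponential Time Hypothesis (SETH). We use the matchings of [5] in both directions, and $\rho$ arises from the same count as in [6]. Encoding variables in groups goes back to [7].

The new difficulty is that our instances have no graph to design. All jobs lie on one line, any two may follow each other, and all color changes count equally. A tight bound must nevertheless simulate an optional edge with only $1+o(1)$ colors, although the jobs along that edge have to be processed even when it is not used. We achieve this with a part of the schedule that serves many optional edges and borrows their colors in turn.

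A recent preprint [8] reports a refutation of the Exponential Time Hypothesis, and thus of SETH for clauses of bounded width. We therefore do not build on the lower bound of [6]. We reduce directly from satisfiability parameterized by pathwidth, the subject of Lampis's primal pathwidth SETH [9]. This hypothesis follows from the version of SETH for clauses of unbounded width, which is not known to be ruled out (cf. [10]).

We prove three results. First, a base below $\rho$ would refute the primal pathwidth SETH. Second, without any hypothesis, a base below $\rho$ is impossible for the memory of a deterministic one-pass algorithm for the weighted sum of the objectives. Third, both bounds are attained, the first by a randomized algorithm that is pseudo-polynomial in the temperatures. Section 2 fixes the problem and the hypothesis, Section 3 proves the lower bounds, Section 4 gives the algorithms, and Section 5 lists open questions.

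## 2 Problem Description

Let $P$ be a set of $N$ jobs. Job $p$ has a temperature $t(p)>0$ and a color $c(p)\in\{1,\dots,m\}$. As in [4], jobs of equal color have different temperatures. A *schedule* is an ordering $S=(S_1,\dots,S_N)$ of $P$, and we put
$$T(S):=\sum_{i=1}^{N-1}|t(S_{i+1})-t(S_i)|,\qquad C(S):=|\{i: c(S_i)\ne c(S_{i+1})\}| .$$
The problem proposed in the outlook of [4] is the following.

**(P)** Given $P$ and $\hat k\ge m-1$, find a schedule $S$ that minimizes $T(S)$ subject to $C(S)\le\hat k$.

For a positive integer $\lambda$, let $F_\lambda(P):=\min_S\,(T(S)+\lambda C(S))$. This value can be computed from at most $N$ instances of (P), one for each $\hat k<N$.

A *block* of a schedule is a maximal run of jobs of one color. A *gap* is a pair of jobs of one color with no job of that color between them in temperature. Its length $|e|$ is their temperature difference. A schedule is *normal* if each block is sorted, increasingly or decreasingly, and blocks of equal color have disjoint temperature ranges. In a normal schedule, a gap is *used* if its jobs lie in the same block. Each used gap lowers the number of blocks by one, so
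$$T(S)+\lambda C(S)=\lambda(N-1)+\sum_{e\text{ used}}(|e|-\lambda)+D(S),\tag{1}$$
where $D(S)$ is the total temperature change at the color changes.

A *path decomposition* of a CNF formula is a sequence of sets of variables, called bags. Each variable occurs in consecutive bags, and the variables of each clause occur together in some bag. The width is the largest bag size minus one.

**Primal pathwidth SETH (pw-SETH) [9].** There is no $\delta>0$ such that satisfiability of a 3-CNF formula $\varphi$, given with a path decomposition of width $\mathrm{pw}$, can be decided in time $(2-\delta)^{\mathrm{pw}}|\varphi|^{O(1)}$.

The randomized version asserts this for bounded-error algorithms. The usual splitting of long clauses turns any CNF formula on $n$ variables into a 3-CNF formula with a decomposition of width at most $n+1$. Refuting pw-SETH would thus solve general CNF satisfiability in time $(2-\delta)^n|\varphi|^{O(1)}$.

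A *one-pass algorithm* knows $m$ and $\lambda$, reads the jobs once in order of temperature, and outputs $F_\lambda(P)$. Its *memory* is the largest number of bits it retains between two jobs. Its running time is unrestricted. The notation is collected in a glossary at the end.

## 3 Theoretical Results

The aim of this section is the following theorem.

**Theorem 3.1.** *Let $0<\varepsilon<1$.*

*a) Under pw-SETH, (P) cannot be solved in time $(\rho-\varepsilon)^mN^{O(1)}$, even if all temperatures lie in $\{1,\dots,N\}$. Under randomized pw-SETH, the same holds for bounded-error algorithms.*

*b) For all sufficiently large $m$, every deterministic one-pass algorithm needs at least $(\rho-\varepsilon)^m$ bits of memory on some instance with at most $m$ colors in which $\lambda$ and all temperatures are integers of size at most $6^m$.*

We first translate schedules into Euler trails in certain networks, and then build networks that simulate programs. The first lemma is contained in Lemmas 3.2 and 3.3 of [4]. We include a short proof for arbitrary $m$.

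**Lemma 3.2.** *For every schedule there is a normal schedule for which neither $T$ nor $C$ is larger.*

*Proof.* Among the schedules for which neither value is larger, take one with the fewest blocks. Subject to this, minimize the total length of the temperature ranges of the blocks. Sort each block increasingly if its coldest job precedes its hottest, and decreasingly otherwise. By the triangle inequality, $T$ does not increase.

Suppose the ranges of two blocks of equal color intersect. Then the coldest job of one of them lies strictly inside the range of the other. Moving it to its sorted place there increases neither $T$ nor $C$. It either removes a block or shortens a range, a contradiction. ∎

By (1), gaps of length $1$ are very profitable, gaps of length $\lambda$ are neutral, and much longer gaps are very expensive. This motivates the next definition.

A *network* consists of *wires* and *links*. Each is an interval of positive length with positive integer ends, and links have length $\lambda$. Parallel wires are allowed. A wire and a link that end at the same temperature, from opposite sides, may be *glued* there. Each end is glued at most once. The maximal glued chains, including single unglued intervals, are called *threads*.

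Two temperatures are designated as *terminals* and $Z$ others as *free ends*. We require:

1. At a terminal or free end, exactly one wire and no link ends.
2. Each terminal has distance more than $Z$ from all other end temperatures. Free ends have mutual distance at least $3$, and $\lambda\ge Z+2$.
3. Wherever a link has an unglued end, some wire has an unglued end.

The *load* is the largest number of threads that meet a closed interval of length $2\lambda$.

A *configuration* chooses a set of links and, for each free end $z$, one *unit edge* from $z$ to $z-1$ or to $z+1$. Its graph $H$ has the wires, the chosen links and the unit edges as edges. Edges that end at the same temperature meet in a common vertex, with one exception: a chosen link and a wire glued to it meet in a *private* vertex of degree two. The configuration is a *solution* if $H$ is connected and its vertices of odd degree are exactly the terminals.

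A network of load at most $m$ defines a set of jobs as follows. Extend each thread by $2\lambda$ to the right and color the resulting interval graph with at most $m$ colors. Threads of equal color are then more than $2\lambda$ apart. For each thread, create jobs of its color at all integers in its wires and at the ends of its links, one per temperature. Every gap is now a unit gap inside a wire, a link, or longer than $2\lambda$. With $n_1$ the number of unit gaps, put
$$\Phi:=\lambda(N-1)-(\lambda-1)n_1+Z .$$

**Lemma 3.3.** *The network has a solution if and only if its jobs satisfy $F_\lambda(P)\le\Phi$.*

*Proof.* Let $S$ satisfy $T(S)+\lambda C(S)\le\Phi$. By Lemma 3.2 we may assume that $S$ is normal. In (1), omitting a unit gap or using a long gap costs at least $\lambda-1>Z$. Hence all unit gaps are used, no long gap is used, and $D(S)\le Z$.

Choose the used links. The blocks of $S$ are the maximal glued chains of wires and chosen links, together with single jobs at the unglued ends of the other links. By conditions 1 and 2, a color change at the block end lying at a terminal would contribute more than $Z$ to $D(S)$. So $S$ runs from one terminal to the other.

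Consequently, a color change takes place at each free end. It contributes at least $1$ to $D(S)$, and at least $3$ if it joins two free ends. Since $D(S)\le Z$, each free end has its own color change of length exactly $1$, and all other color changes have length $0$. Take the former as unit edges. Then $S$ traces an Euler trail of $H$ between the terminals, so we have a solution.

Conversely, a solution has such an Euler trail. Private vertices have degree two, so the trail traverses each maximal glued chain in one piece. Process the jobs of the chains in this order. By condition 3, each remaining job can be inserted between two chains at a moment when the trail is at its temperature. Then $T$ equals the total length of the wires and chosen links plus $Z$. Moreover, $C$ is at most $N-1$ minus the number of unit gaps and chosen links. Hence $T+\lambda C\le\Phi$. ∎

To store information in a network we need the matchings of [5]. Let $A$ be an ordered set with $2s+2$ elements. Split it, in order, into groups $G_0,\dots,G_{s+1}$ of sizes $1,2,\dots,2,1$. For $u\in\{0,1\}^s$, the *chain matching* $X_A(u)$ is the perfect matching with one edge between any two consecutive groups in which $u_j$ specifies the element of $G_j$ that is matched into $G_{j-1}$.

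For perfect matchings $M,M'$ of $A$, put $\langle M,M'\rangle=1$ if their union is a single cycle, and $\langle M,M'\rangle=0$ otherwise. A double edge counts as a cycle. Let $\bar u$ be the bitwise complement of $u$. The following lemma is from [5]; see Appendix A.

**Lemma A.1.**

*a) $\langle X_A(u),X_A(v)\rangle=1$ if and only if $v=\bar u$.*

*b) Over a field of characteristic two, the rows of the chain matchings form a basis of the row space of the matrix $(\langle M,M'\rangle)_{M,M'}$.*

Fix a constant $g\ge2$. A *codeword* is a pair $(A,u)$, where $A\subseteq\{1,\dots,g\}$ has odd size $2s+1$ and $u\in\{0,1\}^s$. The number of codewords is
$$K_g=\sum_{s\ge0}\binom{g}{2s+1}2^s=\frac{(1+\sqrt2)^g-(1-\sqrt2)^g}{2\sqrt2}.$$
Put $b:=\lfloor\log_2K_g\rfloor$ and represent the strings in $\{0,1\}^b$ by distinct codewords. Then
$$\lim_{g\to\infty}\frac{g+1}{b}=\frac1{\log_2\rho}.\tag{2}$$

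A *program* has $h\ge 3$ registers of $b$ bits and a sequence of $r\ge1$ *steps*. Each step names three registers. An *option* specifies an old and a new content for each of them, so there are $Q=2^{6b}$ options. Each step comes with a nonempty set of allowed options. The program is *feasible* if an allowed option can be chosen in every step so that each old content equals the new content of that register in the previous step naming it, whenever such a step exists.

**Lemma 3.4.** *For fixed $g$, a program can be transformed in polynomial time into a network that has a solution if and only if the program is feasible. The load is at most $(g+1)h+O_g(1)$. Both $\lambda$ and the largest temperature $W$ are $O_g(r(r+h))$, and the wires cover $[1,W]$.*

*Proof.* We describe the network, determine its solutions, and bound its size.

**Layout.** There are $w=gh+Q$ *tracks*: $g$ consecutive ones for each register, and $Q$ consecutive control tracks indexed by the options. There are *columns* $1,\dots,L$. Column $j$ has a *junction* at temperature $j\lambda$ and a position on track $i$ at $j\lambda+2i$. The numbers $L$ and $Z$ will not depend on $\lambda$, and we put $\lambda:=2w+Z+2$.

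A *lane* occupies the positions of one track in consecutive columns. These positions are its *stations*, and consecutive stations are joined by links. A *data band* consists of lanes on the $g$ tracks of a register, all over the same columns, numbered $1,\dots,g$. A *control band* is defined likewise on the control tracks.

A *carrier* is a path of wires through given temperatures in increasing order. At an *exchange station* of a lane with a carrier, the carrier passes through the station and we glue

- the incoming link to the outgoing wire, and
- the incoming wire to the outgoing link.

If neither link is chosen, the path along the carrier passes through unchanged. If both are chosen, the paths along the lane and the carrier trade places, and we call the station *active*.

A *joint* is a junction at which exactly two specified wires end. Every station or junction that is not declared an exchange station or a joint is a *ground point*. Some ground stations will be marked as *inverting*.

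**Gadgets.** Each gadget occupies its own consecutive columns.

*Source and sink.* A band with $q$ lanes begins with a source and ends with a sink. Each has $2q-1$ columns. Every one of these columns contains one free end, placed midway between two adjacent lanes of the band and joined by a wire to the junction of the column. Three of the free ends lie between the first two lanes, and two lie between every other adjacent pair.

*Clause.* Consider a disjunction of literals whose variables are lanes. The junctions of the first and last column of its gadget are joints. They are connected by a carrier and by one further wire. Between these columns, each literal has three columns. In the middle one, its lane has an exchange station with the carrier. If the literal is negative, the stations of its lane in the other two columns are inverting.

*Reader.* A reader belongs to a data band and a control band. For each option $o$, let $(A,u)$ be the codeword of the old content that $o$ gives to the register, and put $M_o:=X_{\{0\}\cup A}(\bar u)$. The columns are as follows.

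1. At the junction of the first column start carriers $\alpha_i$ and $\beta_{ik}$, for all $i,k\in\{1,\dots,g\}$ with $i\ne k$.
2. In the second column, called the *transfer column*, data lane $i$ has an exchange station with $\alpha_i$, for every $i$.
3. For each of the $Q$ options $o$ and each ordered pair $(i,k)$ with $\{i,k\}\in M_o$ and $i,k\ne0$, there are four columns. Control lane $o$ has an exchange station with $\alpha_i$ in the second of them and with $\beta_{ik}$ in the third.
4. All $\alpha_i$ end at the junction of one further column. Each pair $\{i,k\}$ then has a column whose junction is a joint, at which $\beta_{ik}$ and $\beta_{ki}$ end.

*Writer.* A writer is a reader with the order of the columns reversed. It uses $M_o:=X_{\{0\}\cup A}(u)$, where $(A,u)$ is the codeword of the new content.

**Assembly.** Every step has its own control band. For any two successive steps that name a given register, a data band of that register leads from the first step to the second. The steps are laid out from left to right, each in this order:

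1. the source of its control band;
2. the clauses $\neg o\vee\neg o'$ for all distinct options, and the *option clause*, which is the disjunction of the allowed options, padded to $Q$ literals by repetition;
3. for each incoming data band in turn, its reader, its support clauses and its sink;
4. for each outgoing data band in turn, its source, its support clauses and its writer;
5. the sink of its control band.

The *support clauses* of a data band with lanes $\ell_1,\dots,\ell_g$ are $\neg o\vee\ell_i$ for $i\in A$ and $\neg o\vee\neg\ell_i$ for $i\notin A$. Here $o$ ranges over all options, and $A$ is the set in its old or new codeword, respectively.

The columns strictly between the two transfer columns of a data band form its *storage*, which runs alongside other gadgets. There, all stations of the band are exchange stations with **one common carrier**. This carrier runs between the junctions of the two transfer columns. Before each reader we insert fewer than $(g+1)!$ columns without a gadget, so that the number of storage columns of its band is a multiple of $(g+1)!$.

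Finally, add the terminals $1$ and $W:=(L+2)\lambda$ as ground points. Join consecutive ground points by one or two unglued *ground wires*. Choose these numbers from left to right so that the number of wire ends is odd at the left terminal and at inverting stations, and even at all other ground points before $W$.

Exchange stations and joints have two wire ends each. The numbers of free ends and of inverting stations are even. Since the total number of wire ends is even, the right terminal also receives exactly one wire. Conditions 1–3 now hold, and the ground wires cover $[1,W]$.

**Parity.** The degree condition for a solution says precisely the following. The two links at a station are both chosen or both unchosen, unless the station is inverting or receives a unit edge, in which case exactly one is chosen. A missing link at the end of a lane counts as unchosen.

Hence each lane has a *value* in $\{0,1\}$ between its source and sink. Its links there are chosen exactly if the value is $1$, except that this is reversed on the two links of a negative literal.

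Conversely, every vector of odd weight can occur as the values of a band. The two free ends between lanes $i$ and $i+1$ can be attached so as to flip both lanes or neither, and the extra free end can flip the first lane. These flips generate all vectors of odd weight. The same flips in the sink return all lanes to $0$.

**Connectivity.** Assume the degree condition. The ground points are connected by the ground wires, and all other vertices have degree two. So $H$ is connected if and only if no cycle avoids the ground points. Such a cycle contains no free end, since free ends are adjacent to ground points. It has to change direction somewhere, which is impossible at an exchange station. It therefore passes through a joint.

In a clause gadget, an exchange station is active exactly if its literal is true. If all literals are false, the carrier and the extra wire form an isolated cycle. Otherwise, the path from either joint along the carrier reaches an active station and continues on a link to a ground point. Thus the clause gadgets create no isolated cycle exactly if all clauses hold.

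Suppose they do. Then in every step exactly one control lane has value $1$, and its option is allowed. Consider a data band, and let $o$ and $o'$ be the options selected at its writer and reader. By the support clauses, their codewords have the form $(A,u)$ and $(A,u')$, where $A$ is the set of lanes of value $1$.

Through the storage run $|A|+1\le g+1$ paths, namely those on the lanes in $A$ and the one on the carrier. Every storage column applies the same permutation to them. The number of columns is a multiple of $(g+1)!$, so the product is the identity. Hence the storage joins lane $i\in A$ at the writer to lane $i$ at the reader. Its remaining path joins two ground points.

In the reader, the path arriving on lane $i\in A$ moves to $\alpha_i$. If $M_{o'}$ matches $i$ with $0$, there is no further active station on $\alpha_i$, and the path ends at a ground point. If $M_{o'}$ matches $i$ with $k\ne0$, the path moves by way of control lane $o'$ to $\beta_{ik}$. At the joint it meets the path from lane $k$. For $\{i,k\}\notin M_{o'}$, the carrier $\beta_{ik}$ has no active station, so it connects its joint to a ground point. The writer behaves symmetrically.

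The isolated cycles belonging to this band therefore correspond to the cycles of
$$X_{\{0\}\cup A}(u)\;\cup\;X_{\{0\}\cup A}(\overline{u'})$$
that avoid $0$. By Lemma A.1 a), there are none exactly if $u=u'$.

So every solution selects allowed options with matching old and new contents. Conversely, such options prescribe a vector of odd weight for every band. We have seen that these vectors can be realized under the degree condition. All clauses then hold and no cycle is isolated, so we obtain a solution.

**Size.** Each step has $O_g(1)$ columns. Hence $L$ and $Z$ are $O_g(r)$, which gives the bounds on $\lambda$ and $W$.

A thread that meets $[y-2\lambda,y]$ either has an end in this interval or covers the points just to the right of $y$. Those points are covered by at most $gh+Q$ links, $h$ wires of storage carriers, two ground wires and $O_g(1)$ wires of gadgets.

No thread ends at an exchange station, since all four ends are glued there. In each column, only the control band and at most one data band have ground stations. Every ground point, joint or free end carries $O_g(1)$ ends. So only $O_g(1)$ threads end in the interval, and the load is at most $(g+1)h+O_g(1)$. ∎

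We can now prove the main theorem.

*Proof of Theorem 3.1.* a) Let $\varphi$ be a 3-CNF formula without empty clauses, given with a path decomposition of width $\mathrm{pw}$. Assign each variable to one of $\mathrm{pw}+1$ bits so that variables in a common bag get different bits. This is again the coloring of an interval graph. Distribute the bits over $h=\lceil(\mathrm{pw}+1)/b\rceil+2$ registers.

Go through the bags in order. For each variable that appears for the first time, add a step that may change its bit arbitrarily and keeps all other bits. Then, for each clause that is contained in the bag for the first time, add a step that keeps all bits and requires the clause to hold. Each step involves at most three registers, and we name further ones if necessary. The program is feasible if and only if $\varphi$ is satisfiable.

Lemmas 3.3 and 3.4 give, in polynomial time, a set of jobs with
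$$m\le\frac{g+1}{b}\,\mathrm{pw}+O_g(1)$$
colors such that $\varphi$ is satisfiable if and only if $F_\lambda(P)\le\Phi$. Since the wires cover $[1,W]$, we have $W\le N$.

By (2), we can fix $g$ with $(\rho-\varepsilon)^{(g+1)/b}=2-\delta$ for some $\delta>0$. At most $N$ calls of an algorithm with running time $(\rho-\varepsilon)^mN^{O(1)}$ then decide $\varphi$ in time $(2-\delta)^{\mathrm{pw}}|\varphi|^{O(1)}$. For a randomized algorithm, repeat each call $O(\log N)$ times.

b) For $Y\subseteq\{0,1\}^n$ and $y\in\{0,1\}^n$, consider the following program on bits $x_1,\dots,x_n$, which are never changed, and a flag $f$. For each $a\in\{0,1\}^n$ there are $n+2$ steps:

- one step sets $f:=0$;
- for $i=1,\dots,n$, one step sets $f:=f\vee[x_i\ne a_i]$;
- one step keeps all bits and, if $a\notin Y$, requires $f=1$.

At the end, $n$ steps require $x_i=y_i$ for $i=1,\dots,n$. The program is feasible if and only if $y\in Y$. The registers named by the steps do not depend on $Y$ or $y$.

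In Lemma 3.4, the allowed set of a step enters only through its option clause. This gadget has a fixed number of columns and no inverting station, so it does not affect the ground wires outside its columns either. In particular, $\lambda$ is the same for all $Y$ and $y$.

Let $\theta$ be the half-integer just below the first junction of the last $n$ steps. When coloring the extended threads, first fix the colors of those that contain $\theta$, and then proceed greedily to the left and to the right. The jobs colder than $\theta$ now depend only on $Y$, and the hotter jobs only on $y$. Accordingly, $\Phi=\Phi_1(Y)+\Phi_2(y)$, where the integer $\Phi_1(Y)$ takes at most $2^{O(n)}$ values for fixed $g$.

Suppose that $Y\ne Y'$ have the same value of $\Phi_1$ and lead to the same memory content at $\theta$. Take $y$ in exactly one of the two sets. The algorithm gives the same output on both instances. But they have the same $\Phi$, and exactly one satisfies $F_\lambda\le\Phi$, a contradiction. As there are $2^{2^n}$ sets $Y$, the memory is at least $2^n-O(n)$.

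The instances have at most $\frac{g+1}{b}n+c_g$ colors, for a constant $c_g\ge0$. By (2), fix $g$ with $2^{b/(g+1)}>\rho-\varepsilon$, and take the largest $n$ for which this bound is at most $m$. Then $2^n-O(n)\ge(\rho-\varepsilon)^m$ for large $m$. Also $2^n\le\rho^m$, because $2^b\le\rho^g$. So $\lambda$ and $W$ are $O_g(n^24^n)=O_g(m^2\rho^{2m})$, which is below $6^m$ for large $m$ since $\rho^2<6$. ∎

The reduction in a) also shows that (P) is strongly NP-hard, under Turing reductions, when $m$ is part of the input.

## 4 A Sweep Algorithm

We now show that neither bound of Theorem 3.1 holds with a larger base. The algorithm adapts the rank method of [5, 6, 11]. Number the jobs $p_1,\dots,p_N$ by nondecreasing temperature, and close each schedule to a cycle through a dummy job $p_0$. *Cut* $j$ separates $p_0,\dots,p_j$ from the other jobs.

Edges that cross a cut are described by $m+4$ labels: the colors, two *jump* labels $\mathsf j_1,\mathsf j_2$, and two labels $\mathsf d_1,\mathsf d_2$ for the edges at $p_0$. Start with $A_0=\{\mathsf d_1,\mathsf d_2\}$. A *move* at $p_j$ closes a set $I$ of labels and opens a set $O$, with $|I|+|O|=2$, where

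- $I\subseteq A_{j-1}\cap\{c(p_j),\mathsf j_1,\mathsf j_2,\mathsf d_1,\mathsf d_2\}$, and $c(p_j)\in I$ whenever $c(p_j)\in A_{j-1}$;
- $O\subseteq\{c(p_j),\mathsf j_1,\mathsf j_2\}$ is disjoint from $A_{j-1}\setminus I$.

The move results in $A_j=(A_{j-1}\setminus I)\cup O$. A *run* is a sequence of $N$ moves with $A_N=\emptyset$ and $A_j\ne\emptyset$ for $j<N$. Joining each opening of a label to its next closing gives a 2-regular multigraph on $p_0,\dots,p_N$. The run is *good* if this is a single cycle. Its *length* is
$$\sum_{j=1}^{N-1}\big(t(p_{j+1})-t(p_j)\big)\,|A_j\setminus\{\mathsf d_1,\mathsf d_2\}| .$$

**Lemma 4.1.** *The optimum of (P) is the least length of a good run with at most $\hat k$ jumps.*

*Proof.* Deleting $p_0$ from the cycle of a good run gives a schedule. Its value $T$ is the length of the run, and it changes color only at jumps.

Conversely, take a normal optimal schedule. Form a multigraph on the jobs with one edge for each block, joining its first and last job. Replace each color change by the path of edges $p_jp_{j+1}$ between its two jobs. The schedule gives an Euler trail of this multigraph.

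While one of these path edges has at least three copies, delete two. Connectivity and parities are preserved, so there is still an Euler trail. Order and orient the blocks as in this trail, and join consecutive ones by jumps. This does not increase $T$. There are at most $\hat k$ jumps, and at most two of them cross any cut. Label the jumps so that those crossing a common cut differ, and label the used gaps by their colors. This gives a good run. ∎

If the first $j<N$ moves have not closed a cycle, they form paths that define a perfect matching of $A_j$. A move renames one element of this matching, adds a pair, or removes two elements and pairs their partners. In the last case a cycle is closed if the two elements were matched to each other. We then regard the result as zero.

Let $\mathbb F$ be a field of characteristic two. For a nonempty set $A$ of even size, let $V_A$ be the space of $\mathbb F$-linear combinations of perfect matchings of $A$, where two combinations are identified if $\langle\cdot,M'\rangle$ agrees on them for every $M'$. By Lemma A.1 b), the chain matchings for any order of $A$ form a basis. Summing over all such label sets gives
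$$\sum_A\dim V_A\le\sum_{d=0}^{m+4}\binom{m+4}{d}\sqrt2^{\,d}=\rho^{m+4}.\tag{3}$$

**Lemma 4.2.** *A move from $A$ to $A'\ne\emptyset$ induces a linear map $V_A\to V_{A'}$. In the chain bases, it can be applied with $2^{|A|/2}m^{O(1)}$ operations.*

*Proof.* Fix a perfect matching $M'$ of $A'$. The move together with $M'$ either contains a cycle or induces a perfect matching $M''$ of $A$. So the value of $\langle\cdot,M'\rangle$ on the image of a matching $M$ is either always zero or equal to $\langle M,M''\rangle$. Hence the map is well defined.

Suppose that the labels in $I$ are last in the order of $A$, and append those in $O$ at the end. Then each of the three kinds of move sends a chain matching to a chain matching or to zero. Any two orders differ by $O(m^2)$ swaps of neighbors. It therefore suffices to write a chain matching as a sum of at most four chain matchings after one swap.

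For $|A|\le6$ this follows from Lemma A.1 b). Otherwise, choose four consecutive groups such that each swapped element lies in one of the two middle groups or in an outer group of size one. The three matching edges between these groups cover six elements, including the swapped ones. By Lemma A.1 b), they can be written as a sum of at most four chain matchings of these six elements in the new order. The coefficients come from a fixed table. Adding the other pairs preserves the identity, as shown above, and turns each summand into a chain matching for the new order of $A$. ∎

**Theorem 4.3.**

*a) For temperatures in $\{1,\dots,W\}$, a randomized algorithm solves (P) with probability at least $2/3$ in time $\rho^m(NW)^{O(1)}$.*

*b) If $m\ge2$, and $\lambda$ and all temperatures are integers of size at most $6^m$, there is a deterministic one-pass algorithm with memory $O(\rho^m m\log m)$.*

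*Proof.* a) Take a variable $\xi_{j,I,O}$ for each job and move, and consider
$$\sum_{\text{good runs}}y^{\text{number of jumps}}\;z^{\text{length}}\prod_{j=1}^N\xi_{j,I_j,O_j}.$$
Different runs give different monomials. So the coefficient of $y^kz^\tau$ is a nonzero polynomial in $\xi$ exactly if some good run has $k$ jumps and length $\tau$.

Substitute independent uniform elements of a finite field $\mathbb F$ of characteristic two for the $\xi$. For each $j<N$ and each $A$, sum the matchings of all cycle-free partial runs with $A_j=A$, weighted as above. Store this sum in the chain basis of $V_A$, with coefficients in $\mathbb F[y,z]$. The degrees are at most $2N$ in $y$ and $(m+2)W$ in $z$.

There are $O(1)$ moves per job. By Lemma 4.2 and (3), all sums are computed with $\rho^m(NW)^{O(1)}$ field operations. The last move closes a set of two labels, which has only one matching, so the desired polynomial can be read off.

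By the Schwartz–Zippel lemma, a fixed nonzero coefficient vanishes with probability at most $N/|\mathbb F|$. With Lemma 4.1 this gives the optimum. We recover a run by fixing its moves one at a time, using $O(N)$ further tests. A field of size $\Theta(N^2)$, with a sufficiently large constant, keeps the total error below $1/3$.

b) By Lemma 4.1, $F_\lambda(P)$ is the least cost of a good run, where the cost is the length plus $\lambda$ times the number of jumps. For each $A$, keep a list of matchings of partial runs together with their costs. Hold back the latest job until it is known whether it is the last.

After applying all moves at a job, prune each list as in [11]. Scan it by increasing cost, and discard every matching that lies in the span, in $V_A$ over $\mathbb F_2$, of those kept so far. Suppose a discarded $M$ has a good continuation. This continuation induces a matching $M'$ with $\langle M,M'\rangle=1$. By linearity, some kept matching of no larger cost also has value $1$ with $M'$, so the same continuation is good for it.

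By (3), at most $\rho^{m+4}$ entries remain. Since $N\le m6^m$, each has $O(m\log m)$ bits. ∎

**Corollary 4.4.** *Under randomized pw-SETH, $1+\sqrt2$ is the least constant $\gamma$ for which (P) with temperatures in $\{1,\dots,W\}$ has a bounded-error algorithm with running time $\gamma^m(NW)^{O(1)}$.*

## 5 Outlook

Under randomized pw-SETH, and for polynomially bounded integer temperatures, we have determined the price of extending the result of [4] to more colors: a factor of $1+\sqrt2$ per color, up to polynomial factors.

Two restrictions remain on the algorithmic side. Theorem 4.3 a) is randomized, and it is pseudo-polynomial in the temperatures. The method of Theorem 4.3 b) avoids both, but it spends additional time on Gaussian elimination. We do not know whether time $\rho^m$ times a polynomial in the input length can be reached deterministically, or for temperatures encoded in binary.

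Our lower bounds are asymptotic in $m$, and the additive constant in Lemma 3.4 is large. They do not determine the best polynomial running time for three or four colors.

## A Appendix

*Proof of Lemma A.1.* a) Suppose $u_j=v_j$ for some $j$. Take $G_0\cup\dots\cup G_{j-1}$ together with the element of $G_j$ that is matched into $G_{j-1}$. This is a proper subset of $A$ that is closed under both matchings, so their union is disconnected.

If $v=\bar u$, then for every $j\ge1$ each element of $G_j$ is joined to an element of $G_{j-1}$ by one of the two matchings. The union is connected and 2-regular, and hence a single cycle.

b) Cygan, Kratsch and Nederlof [5] prove that for $|A|=2s+2$ the matrix $(\langle M,M'\rangle)$, indexed by all perfect matchings of $A$, has rank at most $2^s$ over $\mathbb F_2$. The rank does not change over extension fields. By a), the $2^s$ chain matchings index a permutation submatrix. Their rows are therefore independent and form a basis. ∎

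## Glossary

| Symbol | Meaning |
|---|---|
| $P$, $N$, $m$ | set of jobs, number of jobs, number of colors |
| $W$ | largest temperature |
| $T$, $C$, $D$ | total temperature change, number of color changes, temperature change at color changes |
| $\lambda$, $F_\lambda$ | weight of a color change, minimum of $T+\lambda C$ |
| $\rho$ | $1+\sqrt2$ |
| $H$, $Z$, $\Phi$ | graph of a configuration, number of free ends, target value |
| $g$, $b$ | lanes and bits per register |
| $h$, $r$, $Q$ | numbers of registers, steps and options |
| $X_A(u)$ | chain matching of the ordered set $A$ |
| $\langle M,M'\rangle$ | $1$ if $M\cup M'$ is a single cycle, otherwise $0$ |
| $V_A$ | linear combinations of perfect matchings of $A$, up to equality of all $\langle\cdot,M'\rangle$ |
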